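\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{hypothesis}{Induction hypothesis $H_k$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the LARS--Dijkstra correspondence\\ for the shortest-path lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Taghvaei and Georgiou cast the shortest path problem on a connected, undirected graph with positive weights as a lasso. Assuming that shortest paths from the two terminals are unique, they showed that the LARS algorithm grows two shortest-path trees and stops when these connect, in the manner of the bi-directional Dijkstra algorithm. We give a short, self-contained proof. After division by the regularization parameter, coefficients and residuals move monotonically, so that no joining or crossing time has to be evaluated. When tied edges are admitted one at a time, the proof needs no uniqueness assumption.
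\end{abstract}

{\small\textbf{Keywords:} Shortest paths, lasso, least angle regression, vertex potentials.}

\section{Introduction}
Dijkstra's algorithm \cite{dijkstra} finds a shortest path by growing a tree from the source, and its bi-directional variant \cite{nicholson} grows a second tree from the target. {\em Least Angle Regression} (LARS) \cite{efron,tib13} was designed for a different task, namely to trace the solution of an $\ell_1$-regularized regression, or {\em lasso} \cite{tib96}, as the regularization parameter $\lambda$ decreases to zero. Dong, Taghvaei and Georgiou \cite{dtg20,dtg25} discovered that the two are related. On their lasso formulation of the shortest path problem, and provided that shortest paths from the terminals are unique, LARS builds a shortest-path tree at each terminal and stops when the trees connect \cite[Theorem 8]{dtg25}.

The two proofs known to us, in \cite{dtg20} and \cite{dtg25}, follow the same route. A formula for the pseudoinverse of the incidence matrix of a tree yields the values of $\lambda$ at which each edge would enter or leave the active set \cite[Propositions 3 and 4, Appendices A and B]{dtg25}. These values are then compared with each other and with earlier breakpoints. Termination takes a further computation and a case distinction on the order in which edges arrive \cite[Lemmas 5--7]{dtg25}.

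The main contribution of this note is a proof that needs none of these computations. We divide the coefficients and the residual by $\lambda$, and use $\tau=1/\lambda$ as time. The coefficients become a flow whose velocity is a nonnegative combination of directed paths, so no edge leaves. The residual becomes a potential that rises on one tree and falls on the other, and it certifies that the tree paths are shortest. When the trees connect the potential stops moving, so no further edge enters.

A second contribution concerns ties. If tied edges are admitted one at a time, our result (Theorem~\ref{thm:main}) holds on every connected, undirected graph with positive weights. If they are admitted together, it holds under the uniqueness assumption of \cite{dtg25}.

The present work builds on several known ideas. The induction on two trees is that of \cite{dtg20,dtg25}, and the two vectors in \eqref{eq:g} below occur, up to sign and weighting, within the calculations of \cite[Appendices A and B]{dtg25}. Potentials and tight edges belong to the primal--dual account of Dijkstra's algorithm \cite[Chapters 5 and 6]{ps}. The rescaled residual is the usual dual variable of the lasso, cf.\ \cite{opt}, and its piecewise affine dependence on $1/\lambda$ can be seen in \cite[Eq.~(14)]{bckm}. What we add is the observation that, in time $\tau$, the vectors in \eqref{eq:g} are velocities whose signs alone determine the behavior asserted in the theorem. The proof invokes no result from these works.

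Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lars} states the lasso and the LARS algorithm, and introduces the rescaling. Section~\ref{sec:relation} contains the proof.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graph notation}
Let $\calG$ be a connected, undirected, simple graph with a set $\calV$ of $n$ vertices, edges $e_1,\dots,e_m$ and weights $w_1,\dots,w_m>0$. Put $W=\mathrm{diag}(w_1,\dots,w_m)$ and fix two distinct terminals $s,t\in\calV$. We write $\one_U$ for the indicator vector of $U\subseteq\calV$, and $\one_v$ for $\one_{\{v\}}$.

Each edge is given an arbitrary direction. If $e_j=(v,v')$ is directed from $v$ to $v'$, the $j$th column of the {\em incidence matrix} $D$ is $\one_v-\one_{v'}$. The {\em incidence vector} $x^{(p)}\in\mathbb R^m$ of a path $p$ has entry $+1$ on the edges that $p$ traverses forward, $-1$ on those it traverses backward, and $0$ elsewhere. Thus $Dx^{(p)}=\one_v-\one_{v'}$ when $p$ leads from $v$ to $v'$.

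\subsection{Shortest paths and Dijkstra's algorithm}
The length of a path is the sum of its weights, and $d(v,v')$ is the least length of a path from $v$ to $v'$. A rooted tree in $\calG$ is a {\em shortest-path tree} if all its paths from the root are shortest paths of $\calG$. Dijkstra's algorithm grows such a tree by repeatedly attaching an outside vertex that is nearest to the root.

A {\em potential} $u\in\mathbb R^{\calV}$ is {\em feasible} if $|u_v-u_{v'}|\le w_j$ for every edge $e_j=(v,v')$. The edge is {\em tight}, in the direction from $v$ to $v'$, if $u_v-u_{v'}=w_j$. For feasible $u$, summation along a path gives
\begin{equation}\label{eq:cert}
u_v-u_{v'}\le d(v,v')\qquad\text{for all }v,v'\in\calV.
\end{equation}
A directed path of tight edges from $v$ to $v'$ has length $u_v-u_{v'}$. Hence, {\em for a feasible potential, every tight path is a shortest path.}

\section{The LARS algorithm}\label{sec:lars}
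\subsection{Lasso formulation}
With $Q=DW^{-1}$ and $y=\one_s-\one_t$, the problem posed in \cite{dtg20,dtg25} is
\begin{equation}\label{eq:lasso}
\min_{\beta\in\mathbb R^m}\ \tfrac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1,\qquad\lambda>0.
\end{equation}
Let $Q_j$ be the $j$th column of $Q$ and put $\gamma_j=Q_j^T(y-Q\beta)/\lambda$. The Karush--Kuhn--Tucker (KKT) conditions say that $\beta$ is a minimizer exactly when $|\gamma_j|\le1$ for all $j$, and $\gamma_j=\mathrm{sign}(\beta_j)$ whenever $\beta_j\ne0$.

\subsection{The iteration}
We use the form of LARS in \cite[Algorithm 1]{dtg25}, which follows \cite[Section 3.1]{tib13}. It maintains an {\em active set} $\calA$ of edges with signs $\sigma\in\{\pm1\}^{\calA}$, starting from $\calA=\emptyset$ and $\lambda_0=\infty$. Iteration $k\ge0$ moves along the line
\begin{equation}\label{eq:line}
\beta_{\calA}(\lambda)=(Q_{\calA}^TQ_{\calA})^+(Q_{\calA}^Ty-\lambda\sigma)=:a-\lambda b,
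\qquad\beta_j(\lambda)=0\quad(j\notin\calA),
\end{equation}
where $Q_{\calA}$ consists of the active columns and $(\cdot)^+$ is the pseudoinverse. Two kinds of event are monitored.

{\bf\em i}) The {\em joining time} of $j\notin\calA$ is $Q_j^T(Q_{\calA}a-y)/(Q_j^TQ_{\calA}b\pm1)$, with the sign that gives a value in $[0,\lambda_k]$. It is $0$ if the numerator vanishes, that is, if $\gamma_j$ is constant along \eqref{eq:line}. Otherwise it is the value of $\lambda\in(0,\lambda_k]$ at which $|\gamma_j|=1$.

{\bf\em ii}) The {\em crossing time} of $j\in\calA$ is $a_j/b_j$ if this ratio is defined and lies in $(0,\lambda_k)$, and is $0$ otherwise. It is positive exactly when $\beta_j$ changes sign in $(0,\lambda_k)$.

The {\em breakpoint} $\lambda_{k+1}$ is the largest of these times. If it is $0$, the algorithm stops and returns $W^{-1}\beta(0)$. Otherwise an edge that attains it joins $\calA$ with sign $\sigma_j=\gamma_j(\lambda_{k+1})$ in case {\em i}), or leaves $\calA$ in case {\em ii}).

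Several edges may attain the same breakpoint. They can be admitted {\em one at a time}, as in the pseudocode of \cite{dtg25}, in which case consecutive breakpoints may coincide. They can also be admitted {\em together}, as in the example of \cite[Section 4.3]{dtg25}. We treat both rules. Only the second needs the following condition, which is \cite[Assumption 1]{dtg25}.

\begin{assumption}[\bf Uniqueness]\label{as:uni}
Every vertex has exactly one shortest path to $s$ and exactly one to $t$.
\end{assumption}

\subsection{Flow and potential}
Reversing an edge changes the signs of $Q_j$, $\beta_j$, $\gamma_j$ and $\sigma_j$, and does not affect the run of the algorithm. We may therefore {\em direct each edge, when it joins, so that $\sigma_j=+1$}. Set $\tau=1/\lambda$ and $\tau_k=1/\lambda_k$, with $\tau_0=0$, and define the {\em flow} and the {\em potential}
\begin{equation}\label{eq:zu}
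z(\tau)=\tau W^{-1}\beta(1/\tau),\qquad u(\tau)=\tau y-Dz(\tau).
\end{equation}
Since $u=(y-Q\beta)/\lambda$, we have $\gamma_j=(u_v-u_{v'})/w_j$ for $e_j=(v,v')$. The two events thus read as follows. An inactive edge has joining time $0$ if its potential difference is constant, and otherwise it is due to join when it is tight. A crossing requires an entry of $z$ to change sign at some $\tau>\tau_k$.

\section{Relationship between LARS and Dijkstra}\label{sec:relation}
We argue by induction on $k$. Let $\bar z$ and $\bar u=\tau_ky-D\bar z$ be the flow and the potential that the preceding iteration reaches at time $\tau_k$. For $k=0$ both are zero.

\begin{hypothesis}
At the start of iteration $k$, with $(z,u)=(\bar z,\bar u)$:
\begin{itemize}
\item[\rm(a)] the active edges form two trees on disjoint vertex sets $S\ni s$ and $T\ni t$, the first directed away from $s$ and the second toward $t$;
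\item[\rm(b)] $u$ is feasible, all active edges are tight, and $z$ is nonnegative and supported on $\calA$;
\item[\rm(c)] $u\ge0$ on $S$, $u\le0$ on $T$, and $u=0$ on $\Omega:=\calV\setminus(S\cup T)$.
\end{itemize}
\end{hypothesis}

The base case $H_0$ holds with $S=\{s\}$ and $T=\{t\}$.

\subsection{Direction of a step}
The next observation lets us guess the line \eqref{eq:line} instead of computing it.

\begin{proposition}[\bf Step direction]\label{prop:dir}
Suppose that, at the start of iteration $k$, the active edges form a forest and {\rm(b)} holds. Let $g\in\mathbb R^m$ be supported on $\calA$ and such that $y-Dg$ takes equal values at the two ends of each active edge. Then, in this iteration,
\begin{equation}\label{eq:step}
z(\tau)=\bar z+(\tau-\tau_k)\,g,\qquad u(\tau)=\bar u+(\tau-\tau_k)(y-Dg).
\end{equation}
\end{proposition}

\begin{proof}
A nonzero vector $x$ supported on a forest has $(Dx)_v\ne0$ at any leaf $v$ of its support. So $Q_{\calA}$ has independent columns, and \eqref{eq:line} is the only vector supported on $\calA$ with $\gamma_j=\sigma_j=1$ for all $j\in\calA$. In other words, $z(\tau)$ is the only flow supported on $\calA$ whose potential makes all active edges tight. The flow in \eqref{eq:step} has this property.
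\end{proof}

\subsection{Main result}
We apply Proposition~\ref{prop:dir} once before the trees connect and once after.

\begin{lemma}[\bf Tree growth]\label{lem:grow}
Assume $H_k$. Then all crossing times are $0$, the time $\tau_{k+1}$ is finite, and {\rm(b)} and {\rm(c)} hold throughout $[\tau_k,\tau_{k+1}]$. Every edge that attains the breakpoint is tight at $\tau_{k+1}$ in one of the directions
\begin{equation}\label{eq:types}
S\to\Omega,\qquad\Omega\to T,\qquad S\to T.
\end{equation}
\end{lemma}

\begin{proof}
Let $x^{(s,v)}$ and $x^{(v,t)}$ be the incidence vectors of the tree paths from $s$ to $v\in S$ and from $v\in T$ to $t$. They are nonnegative by (a). Proposition~\ref{prop:dir} applies with
\begin{equation}\label{eq:g}
g=\frac1{|S|}\sum_{v\in S}x^{(s,v)}+\frac1{|T|}\sum_{v\in T}x^{(v,t)}\ \ge0,
\qquad\text{for which}\qquad
y-Dg=\frac{\one_S}{|S|}-\frac{\one_T}{|T|}.
\end{equation}
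Hence $z(\tau)\ge0$ for all $\tau\ge\tau_k$, and there is no crossing. The potential rises uniformly on $S$, falls uniformly on $T$ and stays zero on $\Omega$, so (c) persists.

An edge with both ends in $S$, both in $T$ or both in $\Omega$ has constant potential difference and does not join. Any other edge can be written as $(v,v')$ in one of the directions \eqref{eq:types}, and such edges exist because $\calG$ is connected. By (b) and (c), the difference $u_v-u_{v'}$ starts in $[0,w_j]$, and it increases at a positive constant rate. So each of these edges is tight at exactly one time $\tau\ge\tau_k$, and in the stated direction. The earliest of these times is $\tau_{k+1}$, and $u$ remains feasible up to and including that time.
\end{proof}

\begin{lemma}[\bf Termination]\label{lem:stop}
Suppose that, at the start of iteration $k$, condition {\rm(b)} holds and the active edges form a tree containing a directed path $p$ from $s$ to $t$. Then $p$ is a shortest path, $\lambda_{k+1}=0$, and the algorithm returns $x^{(p)}$.
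\end{lemma}

\begin{proof}
The path $p$ is tight, hence shortest. Proposition~\ref{prop:dir} applies with $g=x^{(p)}\ge0$, for which $y-Dg=0$. So $u$ is constant and $z\ge0$ for $\tau\ge\tau_k$, and all joining and crossing times are $0$. The output is $\lim_{\tau\to\infty}z(\tau)/\tau=x^{(p)}$.
\end{proof}

The two lemmas yield the correspondence between the algorithms.

\begin{theorem}[\bf Equivalence]\label{thm:main}
Let $\calG$ be connected and undirected, with positive weights, and let $s\ne t$. Run LARS on \eqref{eq:lasso}, admitting tied edges either one at a time in any order or, under Assumption~\ref{as:uni}, together. Then:
\begin{itemize}
\item[\rm(i)] No edge ever leaves the active set. The active edges form two shortest-path trees rooted at $s$ and $t$, which are disjoint until they connect. Each vertex attached to a tree is nearest to its root among the vertices not yet in that tree.
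\item[\rm(ii)] The trees connect within $n-1$ iterations. The next breakpoint is then $0$, and the algorithm returns the incidence vector of a shortest path from $s$ to $t$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume $H_k$ and apply Lemma~\ref{lem:grow}. No edge leaves, and (b) holds at $\tau_{k+1}$ for the enlarged active set. In particular, all directed paths of active edges are shortest paths. If $v'\in\Omega$ is attached to $S$, then (c) and \eqref{eq:cert} give, at time $\tau_{k+1}$,
\[
d(s,v')=u_s\le u_s-u_v\le d(s,v)\qquad\text{for all }v\notin S,
\]
so $v'$ is a nearest vertex outside $S$. The argument for $T$ is symmetric.

Suppose that a single edge joins. If it has type $S\to\Omega$ or $\Omega\to T$, it attaches a leaf of potential $0$ in the direction required by (a), and $H_{k+1}$ holds. If it has type $S\to T$, it connects the trees and Lemma~\ref{lem:stop} applies to the next iteration.

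Suppose that several edges join, under Assumption~\ref{as:uni}. No two of them attach the same vertex of $\Omega$ to the same tree, since that vertex would have two shortest paths to the root. The edges of the first two types therefore extend each of the two trees to a tree. Each vertex common to the extended trees, and each joining edge of type $S\to T$, gives a different tight path from $s$ to $t$. Hence there is at most one such link in total. If there is none, $H_{k+1}$ holds. If there is one, the active edges form a single tree and Lemma~\ref{lem:stop} applies to the next iteration.

Up to and including the connection, every iteration adds an edge to a forest on $n$ vertices. There are thus at most $n-1$ such iterations.
\end{proof}

\begin{remark}[\bf Ties]
Condition (b) implies the KKT conditions, and we have shown that it holds for all $\tau>0$. In the setting of Theorem~\ref{thm:main}, LARS therefore solves \eqref{eq:lasso} for every $\lambda>0$. This was not assumed in the proof, and for general matrices it can fail in the presence of ties \cite{bckm}. When tied edges are admitted together, Assumption~\ref{as:uni} cannot simply be dropped: on a $4$-cycle with unit weights and opposite terminals, all four edges join at $\lambda=1$.
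\end{remark}

\begin{remark}[\bf Order of the two searches]
The breakpoints were not needed above, but they are easy to recover. Before the trees connect, summing $u=\tau y-Dz$ over $S$ gives $\sum_{v\in S}u_v=\tau$, while $u_v=u_s-d(s,v)$ on $S$. A vertex $v'$ that is attached to $S$ therefore arrives at time $\tau=\sum_{v\in S}\big(d(s,v')-d(s,v)\big)$, in agreement with \cite[Proposition 3]{dtg25}, and likewise for $T$. Thus $u$ consists of a conical heap at $s$ and a conical pit at $t$, and the two searches alternate so as to keep their volumes equal. This picture is familiar from models of growing sandpiles \cite{aew,mt}.
\end{remark}

\section{Concluding remarks}
Under the hypotheses of Theorem~\ref{thm:main}, the run of LARS is governed by two velocities in the time $1/\lambda$. While the trees are apart, flow is spread evenly over the tree at $s$ and collected evenly from the tree at $t$. Once they connect, all additional flow follows the path from $s$ to $t$. The vector $b$ in \eqref{eq:line}, which accounts for most of the computation in the earlier proofs, never has to be found. The argument does rely on there being one source and one target. In the related lasso for transport between several sources and targets, variables can leave the active set \cite{chapel}.

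\end{document}
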